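\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Total functional transducers cannot be approximated by small transducers of polynomial ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that an inference algorithm for total functional transducers cannot keep its hypotheses both small and of low ambiguity, even if it only aims to beat a coin toss. For every large $n$ we construct a total function from non-empty binary strings to bits, computed by a functional transducer with at most $n$ states. Every polynomially ambiguous functional transducer with at most $2^{n^{1/700}}$ states agrees with it on at most a fraction $1/2+o(1)$ of the strings of length $\ell$, as $\ell$ tends to infinity. For unambiguous transducers of that size, the advantage is at most $2^{-\Omega(\log^2 n)}$ already on an explicit set of strings of length $n^{O(\log\log n)}$. The bounds are unconditional and do not depend on the data or queries given to the learner. The same function is exactly learnable from queries in polynomial time if the hypotheses are weighted automata over the two-element field.
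\end{abstract}

\begin{IEEEkeywords}
functional transducers, ambiguity, approximation, state complexity, grammatical inference
\end{IEEEkeywords}

\section{Introduction}

Inference algorithms usually return machines with at most one accepting path per input. RPNI \cite{RPNI} and OSTIA \cite{OSTIA} return deterministic machines, and the algorithm of Boiret, Lemay and Niehren \cite{BLN} returns deterministic transducers with look-ahead. Mendoza-Drosik \cite{MD} set out to learn nondeterministic functional transducers. He assumes that the target is total and works with locally prefix-preserving hypotheses, which are unambiguous. Unambiguity is justified there by a powerset construction, which shows that no function is lost (see also \cite{Mohri}). That construction is exponential. One may hope that totality makes it cheaper, or that a learner can avoid it by tolerating some errors or a moderate amount of ambiguity.

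For functions with values $0$ and $1$, totality means that a language and its complement both have small nondeterministic automata. A conjecture of Colcombet \cite{Colcombet} implied that such a language has a small unambiguous automaton. G\"o\"os, Kiefer and Yuan \cite{GKY} refuted it with a lower bound of $n^{\Omega(\log n)}$ states for exact recognition, and asked whether multi-party arguments could give more. The recent bounds for the related problem of complementing unambiguous automata in \cite{Arenas} are quasi-polynomial as well. A single cut of the input cannot give more in our setting, because every cut admits a deterministic protocol with $O(\log^2 n)$ bits \cite{AUY}. Lower bounds against polynomial ambiguity are due to Leung \cite{Leung} and to Hromkovi\v{c} and Schnitger \cite{HS}. They concern exact recognition and do not assume a small automaton for the complement.

We show that totality, errors and moderate ambiguity do not help, even in combination. There are total functions with $n$-state transducers that no functional transducer of polynomial ambiguity and size $2^{n^{1/700}}$ predicts better than chance on long random inputs. Ambiguity is always either polynomial or exponential \cite{WS}, so a small functional hypothesis that does better must be exponentially ambiguous. For unambiguous hypotheses we also obtain a quantitative bound on short inputs.

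The proof has two parts. The first builds a recursive function that a nondeterministic machine can verify by following one bit at a time, while an unambiguous machine must follow $n^{\Omega(1)}$ bits at once. The second shows that, between two occurrences of a suitable string, a polynomially ambiguous functional hypothesis can be replaced by an unambiguous one at quasi-polynomial cost.

Several ingredients come from earlier work. The cyclic selection rule in Section III is the Lugano process \cite{BW}, which was used in query complexity in \cite{AMP}. Our use of it was suggested by the local orthogonality inequalities of \cite{Fritz}. Lower bounds for unambiguous certificates under recursive composition appear in \cite{GJ}. The action of a group of relations on fixed points is classical \cite{BPR}. Lemma~\ref{lem:group} is a halving argument in the spirit of \cite{AUY} and of decision trees for permutations \cite{DFLLV}.

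\section{Assumptions}

The input alphabet is $\{0,1\}$. Each transition of a transducer reads one symbol and prints a string. The target follows the conventions of \cite{MD}: it has one initial state, and its states print nothing. A hypothesis may have several initial states and may print a further string in an accepting state.

A transducer is \emph{functional} if all accepting paths over the same input print the same output. It is \emph{unambiguous} if every input has at most one accepting path. It is \emph{polynomially ambiguous} if the number of accepting paths is bounded by a polynomial, of any degree, in the length of the input. Hypotheses may be partial, and a missing output counts as an error.

A weighted automaton has weights on its initial states, transitions and accepting states. Its value on a string is the sum, over all accepting paths, of the product of the weights along the path.

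\begin{theorem}\label{thm:main}
For every sufficiently large $n$ there is a function $f$ from non-empty binary strings to $\{0,1\}$ with the following properties.
\begin{enumerate}
\item It is computed by a functional transducer with at most $n$ states, and by a weighted automaton with integer weights and at most $n$ states.
\item There is a set $D$ of strings of a common length $n^{O(\log\log n)}$, obtained by fixing some positions and leaving the others free, such that every unambiguous transducer with at most $2^{n^{1/700}}$ states agrees with $f$ on at most a fraction $1/2+2^{-\Omega(\log^2 n)}$ of $D$.
\item Every polynomially ambiguous functional transducer $H$ with at most $2^{n^{1/700}}$ states satisfies
\[
\limsup_{\ell\to\infty}\ \Pr_{w\in\{0,1\}^\ell}\,[H(w)=f(w)]\le \tfrac12 ,
\]
where $w$ is uniformly distributed.
\end{enumerate}
\end{theorem}

The subset construction gives a deterministic transducer for $f$ with $2^{O(n)}$ states. So the form of the size bound is right, up to the constant $1/700$.

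\begin{corollary}
For large $n$, an algorithm that returns an unambiguous transducer of accuracy at least $1/2+1/n$ for $f$ on $D$ must write more than $2^{n^{1/700}}$ states, whatever examples or queries it uses. However, $f$ is exactly learnable from value and equivalence queries, in time polynomial in $n$ and the length of the longest counterexample, with weighted automata over $GF(2)$ as hypotheses.
\end{corollary}

\begin{proof}
The first claim is part 2 of the theorem. For the second, reduce the weights in part 1 modulo $2$. By \cite{BBBKV}, a function computed by an $n$-state weighted automaton over a field is learnable from these queries with a number of field operations polynomial in $n$, the size of the alphabet and the length of the longest counterexample.
\end{proof}

It will be convenient to replace a hypothesis $H$ with $N$ states by an automaton $\mathcal A_H$ with at most $3N$ states. This automaton simulates $H$ and remembers whether the output so far is $\epsilon$, $0$ or $1$. It drops all paths with other outputs. It has two sets $F_0,F_1$ of accepting states, for the final outputs $0$ and $1$. Let $K_b$ be the language accepted with $F_b$. If $H$ is functional, then $K_0$ and $K_1$ are disjoint, and $H(w)=b$ exactly when $w\in K_b$. On every input, $\mathcal A_H$ has no more accepting paths than $H$.

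We use three standard facts \cite{Hoeffding,CT}. The average of $M$ independent variables with values in an interval of length $R$ falls $t$ or more below its mean with probability at most $e^{-2Mt^2/R^2}$. The entropy of a string of bits is at most the sum of their entropies. A bit that takes one value with probability at least $1/2+t$ has entropy at most $\ln 2-2t^2$.

The following constants are fixed throughout:
\begin{gather*}
m=2^{16},\qquad \theta=5m/4,\qquad \lambda=1.09,\\
\tau=2^{-16},\qquad \gamma=\tau^m/500 .
\end{gather*}

\section{The target function}

A \emph{triple} consists of three positions, numbered modulo $3$. Position $i$ holds two bits $x_i,y_i$. It is \emph{selected} if $y_{i+1}=1$ and $y_{i+2}=0$. Exactly one position is selected, unless $y_1=y_2=y_3$, in which case none is. The \emph{level} $Z$ of the triple is $0$ if $x_1=x_2=x_3=0$. It is $2$ if some position $i$ is selected and $x_i=1$. Otherwise it is $1$. For uniformly random bits, the levels $0,1,2$ have probabilities $1/8,1/2,3/8$. Thus $Z$ has mean $5/4$ and variance $7/16$.

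We need sixteen conjunctions, called \emph{terms}. Each tests exactly one bit in each position, and each confines $Z$ to an interval $[lo,hi]$.
\begin{enumerate}
\item The term $x_1=x_2=x_3=0$ has interval $[0,0]$.
\item The seven other assignments to $x_1,x_2,x_3$ have interval $[1,2]$.
\item The three terms $x_i=1,\ y_{i+1}=1,\ y_{i+2}=0$ have interval $[2,2]$.
\item The three terms $x_i=0,\ y_{i+1}=1,\ y_{i+2}=0$, and the two assignments to $y_1,y_2,y_3$ in which all three are equal, have interval $[0,1]$.
\end{enumerate}
The terms of types 1 and 2 partition the $64$ assignments, and so do those of types 3 and 4. Hence every triple satisfies a term with $lo=Z$ and a term with $hi=Z$.

So a lower bound or an upper bound on the level can be checked with three bits. Checking both costs more.

\begin{lemma}\label{lem:cube}
Suppose that fixing $c$ of the six bits makes the level constant. Then $c\ge3$, and $c\ge4$ if the level is $1$.
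\end{lemma}

\begin{proof}
Level $0$ requires fixing all three $x_i$. Level $2$ requires fixing some $x_i$ to $1$. It also requires fixing some $y_j$ to $0$ and another to $1$, in order to exclude $y_1=y_2=y_3$.

Level $1$ requires fixing some $x_i$ to $1$ and contradicting each of the three terms of type 3. The nine literals of these terms are distinct, so one fixed bit contradicts at most one term. The bit $x_i=1$ contradicts none of them.
\end{proof}

Given $m$ triples with levels $Z_1,\dots,Z_m$, let $S=\sum_s Z_s$. Their \emph{vote} $V$ is $1$ if $S\ge\theta$, and $0$ otherwise.

Fix a depth $d\ge1$. We define \emph{blocks} of heights $0,\dots,d$. A block $B$ of height $h$ is a binary string. It carries a \emph{value} $X_\alpha(B)\in\{0,1\}$ for each $\alpha\in\{0,1\}^{d-h}$.

A block of height $0$, or \emph{leaf}, is any string of $2^d$ bits. Its values are these bits, indexed in lexicographic order. A block of height $h+1$ has the form
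\[
B=B_0\,1\,G_1\,1\,G_2\cdots 1\,G_M\,0\qquad (M\ge0).
\]
Here $B_0$ is a block of height $h$, and each \emph{group} $G_a$ is a concatenation of $3m$ blocks of height $h$. All these blocks are the \emph{children} of $B$. The displayed symbols $0$ and $1$ are \emph{markers}.

For an index $\alpha$, we read a group as $m$ triples, in which a child $B'$ is a position holding $x=X_{\alpha0}(B')$ and $y=X_{\alpha1}(B')$. Let $V_{a,\alpha}$ be the resulting vote of $G_a$. We set
\begin{equation}\label{eq:xor}
X_\alpha(B)=X_{\alpha0}(B_0)\oplus V_{1,\alpha}\oplus\dots\oplus V_{M,\alpha}.
\end{equation}
A block of height $d$ has a single value, written $X(B)$.

The blocks of height $h$ are recognized by a deterministic automaton $\mathcal P_h$ with one accepting state. This state has no outgoing transitions and is reachable from every state, and all other states have both transitions. For $h=0$ it has $2^d+1$ states. We obtain $\mathcal P_{h+1}$ by joining $3m+1$ copies of $\mathcal P_h$, with a loop for the groups, and adding one state. Hence $\mathcal P_d$ has at most $(3m+2)^d(2^d+1)\le2^{19d+1}$ states.

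It follows that the blocks of each height form a prefix code. Moreover, every binary string factors uniquely into blocks of height $d$, followed by a proper prefix of such a block. We define $f(w)$ as the exclusive or of $X(B)$ over the complete blocks $B$ in the factorization of $w$.

\section{The target transducer}

We first build an automaton $\mathcal T(h,\alpha,b)$ that accepts exactly the blocks of height $h$ with $X_\alpha=b$. It has one initial and one accepting state, and for now it may use $\epsilon$-transitions. For $h=0$ it is a chain of $2^d+1$ states.

For height $h+1$ we take a start state, an end state, two states $\langle0\rangle,\langle1\rangle$, and states $(p,v,s,\sigma)$ with $p,v\in\{0,1\}$, $0\le s\le m$ and $0\le\sigma\le2s$. Here $p$ is the parity so far, $v$ is a guessed vote, $s$ counts triples and $\sigma$ bounds the sum of their levels. The connections are as follows.
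\begin{enumerate}
\item A copy of $\mathcal T(h,\alpha0,p)$ leads from the start state to $\langle p\rangle$.
\item The marker $1$ leads from $\langle p\rangle$ to $(p,v,0,0)$, for both $v$. The marker $0$ leads from $\langle b\rangle$ to the end state.
\item For $s<m$ and each term, a series of three automata leads from $(p,v,s,\sigma)$ to $(p,v,s+1,\sigma+j)$. They are fresh copies of the automata of height $h$ that check the three literals of the term. The increment $j$ is $lo$ if $v=1$, and $hi$ if $v=0$.
\item An $\epsilon$-transition leads from $(p,v,m,\sigma)$ to $\langle p\oplus v\rangle$ if $v=1$ and $\sigma\ge\theta$, or if $v=0$ and $\sigma<\theta$.
\end{enumerate}
A path through a group ends with $\sigma\le S$ if $v=1$, and with $\sigma\ge S$ if $v=0$. So a wrong vote is never confirmed. The right vote can be confirmed, because suitable terms give $\sigma=S$. Since blocks form a prefix code, correctness follows by induction.

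The construction uses $192m^2+2$ copies and $4(m+1)^2+4$ further states. The size therefore grows by a factor of at most $2^8m^2=2^{40}$ per level, and $\mathcal T(d,\epsilon,b)$ has at most $2^{41d+1}$ states.

To recognize $f^{-1}(b)$, take two states for the parity of the blocks read so far, and connect them by four copies of the automata $\mathcal T(d,\epsilon,\cdot)$. Start at parity $0$. At parity $b$ attach a copy of $\mathcal P_d$ with accepting and non-accepting states exchanged. Then remove the $\epsilon$-transitions, which needs no new states.

Finally, join the automata for $b=0$ and $b=1$ by a new initial state whose transitions print $b$. All other transitions print $\epsilon$. This is a functional transducer for $f$ with at most $2^{41d+5}$ states.

For the weighted automaton, replace item 3 by fourteen weighted series, the same for both $v$. The term of type 1 has increment $0$ and weight $1$. The terms of type 2 have increment $1$ and weight $1$. Each term of type 3 is used twice, once with increment $2$ and weight $1$, and once with increment $1$ and weight $-1$. All other weights are $1$.

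On any triple, the total weight of increment $j$ is now $1$ if $Z=j$, and $0$ otherwise. By induction, each weighted $\mathcal T(h,\alpha,b)$ computes the characteristic function of its language. The automaton for $f^{-1}(1)$ then computes $f$. There are no $\epsilon$-cycles, so the $\epsilon$-transitions can again be removed.

From now on $d=\lfloor(\log_2n-5)/41\rfloor$. This proves part 1 of Theorem~\ref{thm:main}. Since $(\log_2\lambda)/41>0.003$, we also have
\begin{equation}\label{eq:size}
\lambda^d=\Omega(n^{0.003}).
\end{equation}

\section{Proof for unambiguous hypotheses}

A block of height $d$ is \emph{$M$-regular} if it, and every block of positive height inside it, has exactly $M$ groups. Each of these blocks then has $k=3mM+1$ children, and there are $L=k^d$ leaves. All $M$-regular blocks have the same length, at most $(4k)^d$, and the same markers. They differ only in their leaves. Let $U$ be the uniform distribution on them.

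Under $U$, the values of any one block are independent uniform bits. This follows by induction from (\ref{eq:xor}). Different indices $\alpha$ use disjoint sets of values of the children, and the bit $X_{\alpha0}(B_0)$ makes $X_\alpha(B)$ uniform.

The goal of this section is the following bound.

\begin{theorem}\label{thm:corr}
There is an absolute constant $C$ such that the following holds for $d\ge1$ and $M\ge Cd^2$. Let $W$ be computed by a weighted automaton with non-negative real weights and $N$ states, where $\ln N\le\lambda^d/200$. If $W\le1$ on all $M$-regular blocks, then
\[
\bigl|\E_U\,[\,W(B)\,(-1)^{X(B)}]\bigr|\le e^{-\gamma M/2}.
\]
\end{theorem}

A \emph{product distribution} $P$ is a distribution on $M$-regular blocks under which the leaves are independent. The bits within one leaf may be correlated. The \emph{bias} of a bit $Y$ is $|\E_P(-1)^Y|$. We call $Y$ \emph{known} if its bias exceeds $1/5$, that is, if one of its values has probability above $3/5$.

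For $m$ triples, define the \emph{score}
\[
\varphi=3m+|\{s:Z_s=1\}|-64\,|S-\theta| .
\]
It lies in $[-77m,4m]$. For uniform bits we have $\E|S-\theta|\le\sqrt{7m/16}$, and so
\begin{equation}\label{eq:score}
\E\,\varphi\ge3.5m-16\sqrt{7m}\ge3.334\,m .
\end{equation}

The next lemma rests on the following idea. If a sum is almost surely above a threshold while its mean is close to that threshold, then most of its independent summands are nearly constant.

\begin{lemma}\label{lem:vote}
Consider one group and one index $\alpha$ under a product distribution $P$. If one outcome of the vote has probability below $\tau^m$, then at least $\E_P\varphi-0.006\,m$ of the $6m$ bits entering the vote are known.
\end{lemma}

\begin{proof}
Suppose that $P(V=0)<\tau^m$. Let $l_s$ be the least level that $Z_s$ takes with probability at least $\tau$. The levels are independent, so $S=\sum_sl_s$ has probability at least $\tau^m$. Hence $\sum_sl_s\ge\theta$.

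Put $e_s=P(Z_s\ne l_s)$. Since $\E_P\max(l_s-Z_s,0)\le3\tau$, we have
\[
e_s\le\E_P|Z_s-l_s|\le\E_PZ_s-l_s+6\tau .
\]
Summing over $s$ gives
\begin{equation}\label{eq:errors}
\textstyle\sum_se_s\le\E_P|S-\theta|+6\tau m .
\end{equation}
If instead $P(V=1)<\tau^m$, let $l_s$ be the greatest level of probability at least $\tau$. Then $\sum_sl_s<\theta$ and $e_s\le l_s-\E_PZ_s+6\tau$, so (\ref{eq:errors}) holds again.

Let $c_s$ be the number of known bits in triple $s$. We claim that
\begin{equation}\label{eq:triple}
c_s\ge3+P(Z_s=1)-64\,e_s .
\end{equation}
There are two cases.
\begin{enumerate}
\item Suppose $e_s\ge1/16$. Then the right side is at most $0$.
\item Suppose $e_s<1/16$. Fix the known bits to their likely values. Assume that some completion has a level other than $l_s$. This completion satisfies a term whose interval excludes $l_s$. Each literal of that term has probability at least $2/5$. The three literals lie in different children, so they are independent. Hence $e_s\ge(2/5)^3>1/16$, a contradiction. So the known bits force level $l_s$. By Lemma~\ref{lem:cube}, $c_s\ge4$ if $l_s=1$. Otherwise $c_s\ge3$ and $P(Z_s=1)\le e_s$. Either way (\ref{eq:triple}) holds.
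\end{enumerate}
Summing (\ref{eq:triple}) and using (\ref{eq:errors}), we obtain $\sum_sc_s\ge\E_P\varphi-384\tau m$. Finally, $384\tau<0.006$.
\end{proof}

Call an $M$-regular block \emph{typical} if, for every block of positive height in it (including itself) and every index $\alpha$, the average score of the $M$ groups is at least $3.32m$. There are at most $(2k)^d$ such pairs of a block and an index. By (\ref{eq:score}) and Hoeffding's inequality, each pair fails under $U$ with probability at most $e^{-2M(0.014/81)^2}\le e^{-\gamma M}$. Therefore
\begin{equation}\label{eq:atypical}
U(\text{not typical})\le(2k)^de^{-\gamma M}.
\end{equation}

Call a product distribution $P$ \emph{typical} if it gives probability at most $10^{-4}$ to blocks that are not typical. Under such a $P$, each of these average scores has expectation at least $3.32m-81m\cdot10^{-4}\ge3.31m$.

\begin{lemma}\label{lem:entropy}
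Assume $e^{-\gamma M}\le1/5$. If $X$ has bias at least $e^{-\gamma M}$ under a typical product distribution $P$, then the entropy of $P$ is smaller than that of $U$ by at least $\lambda^dL/50$.
\end{lemma}

\begin{proof}
Consider any value $X_\alpha(B)$ of positive height with bias at least $e^{-\gamma M}$. The summands in (\ref{eq:xor}) are independent, so their biases multiply. A vote in which both outcomes have probability at least $\tau^m$ has bias at most $1-2\tau^m$. So there are at most $\gamma M/(2\tau^m)=M/1000$ such votes.

Lemma~\ref{lem:vote} applies to all the other votes, and no score exceeds $4m$. Hence the number of known values $X_{\alpha0}(B')$ and $X_{\alpha1}(B')$, over the children $B'$ of $B$, is at least
\[
(3.31-0.006-0.004)\,mM=3.3\,mM\ge\lambda k .
\]

A known value has bias at least $e^{-\gamma M}$, so the argument can be repeated one level lower. Different pairs $(B,\alpha)$ give disjoint sets of values of children. After $d$ steps we find at least $(\lambda k)^d=\lambda^dL$ known bits in the leaves. Each has entropy at most $\ln2-1/50$, and subadditivity of entropy finishes the proof.
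\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Cut the input into $L$ pieces, each consisting of a leaf and the markers that follow it. For a sequence $r$ of $L+1$ states, let $W_r$ be the total weight of the accepting paths that visit these states at the two ends and at the cuts. Then $W=\sum_rW_r$. Each $W_r$ is a product of non-negative functions of single leaves. The number of sequences is at most $N^{2L}\le e^{\lambda^dL/100}$.

Let $p_r=\E_UW_r$, and discard the sequences with $p_r=0$. Then $P_r=W_rU/p_r$ is a product distribution. Since $W\le1$, we have $\sum_rp_rP_r\le U$ pointwise, and in particular $\sum_rp_r\le1$. The entropy of $P_r$ falls short of that of $U$ by
\[
\E_{P_r}\ln(W_r/p_r)\le\ln(1/p_r).
\]

The quantity in the theorem is at most the sum over $r$ of $p_r$ times the bias of $X$ under $P_r$. We split this sum into three parts.
\begin{enumerate}
\item The sequences with $p_r\le e^{-\lambda^dL/50}$ contribute at most $e^{-\lambda^dL/100}$. This is at most $e^{-\gamma M}$, because $L\ge M$.
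\item The sequences for which $P_r$ is not typical contribute at most $10^4(2k)^de^{-\gamma M}$. This follows from (\ref{eq:atypical}) and $\sum_rp_rP_r\le U$.
\item For every remaining sequence, Lemma~\ref{lem:entropy} shows that the bias is below $e^{-\gamma M}$. Together they contribute at most $e^{-\gamma M}$.
\end{enumerate}
The total is at most $(10^4(2k)^d+2)e^{-\gamma M}$. We have $d\le\sqrt{M/C}$ and $\ln(2k)=O(\sqrt M)$. So for large enough $C$ the total is at most $e^{-\gamma M/2}$, and the assumption $e^{-\gamma M}\le1/5$ of Lemma~\ref{lem:entropy} also holds.
\end{proof}

Since $X$ is uniform under $U$, a function $W$ with values in $\{0,1\}$ satisfies
\begin{equation}\label{eq:agree}
\Pr_U[W=X\oplus c]=\tfrac12-(-1)^c\,\E_U[W(-1)^X]
\end{equation}
for both $c\in\{0,1\}$.

To prove part 2 of Theorem~\ref{thm:main}, take $M=\lceil Cd^2\rceil$ and let $D$ be the set of $M$-regular blocks. Their length is $n^{O(\log\log n)}$, and $f=X$ on $D$. Let $H$ be unambiguous with at most $2^{n^{1/700}}$ states, and let $W$ count the paths of $\mathcal A_H$ that end in $F_1$. Then $W$ takes values in $\{0,1\}$, and $H(B)=f(B)$ implies $W(B)=X(B)$. By (\ref{eq:size}), Theorem~\ref{thm:corr} applies for large $n$. So (\ref{eq:agree}) bounds the accuracy of $H$ by $1/2+e^{-\gamma M/2}$, as required.

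\section{Proof of failure in the limit}

A polynomially ambiguous hypothesis may have very many accepting paths, and Theorem~\ref{thm:corr} says little about whether their number is positive. We therefore remove the ambiguity. Functionality is what makes this affordable.

Let a finite group $G$ act on the right on a set $\Phi$ with at most $N$ elements. A \emph{condition} is a pair $(p,q)\in\Phi^2$, and $g\in G$ \emph{satisfies} it if $pg=q$. Put $t=2(\lfloor\log_2N\rfloor+1)$.

\begin{lemma}\label{lem:group}
Let $C_0$ and $C_1$ be sets of conditions such that no element of $G$ satisfies a condition from both. Then $G$ can be partitioned into at most $N^t$ cells, each defined by at most $t$ conditions, so that no cell contains both an element satisfying a condition of $C_0$ and an element satisfying a condition of $C_1$.
\end{lemma}

\begin{proof}
We ask questions about an unknown $g$, of the form ``what is $pg$?'' and ``what is $qg^{-1}$?''. Each question has at most $N$ answers, and each answer is a condition. The elements consistent with the answers form a coset $\Delta$ of a subgroup. For $g$ uniform in a coset, both $pg$ and $qg^{-1}$ are uniformly distributed over the values that they take.

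The \emph{density} of a condition is the fraction of $\Delta$ that satisfies it. A condition is \emph{alive} if its density is positive, and then its density is at least $1/N$.

We stop when $C_0$ or $C_1$ has no alive condition. Otherwise we choose an alive $(p,q)\in C_1$ and ask for both $pg$ and $qg^{-1}$. We show that every condition of $C_0$ that is still alive afterwards has at least doubled its density. The process then stops within $t/2$ rounds, which proves the lemma.

Write $\Delta=Jg_0$, where $J$ is a subgroup and $pg_0=q$. Let $J_p$ be the stabilizer of $p$ in $J$. Take an alive $(p',q')\in C_0$, and put $p''=q'g_0^{-1}$. Then $p''$ lies in the orbit $O=p'J$, and the density of $(p',q')$ is $1/|O|$.

All elements of $J_pg_0$ satisfy $(p,q)$, so none of them satisfies $(p',q')$. Hence the orbits $O'=p'J_p$ and $O''=p''J_p$ are disjoint subsets of $O$.

Let $\Delta'$ be the coset left after the two questions, and fix $j_1g_0\in\Delta'$. Every $g=jg_0\in\Delta'$ has $pj=pj_1$ and $pj^{-1}=pj_1^{-1}$. So $jj_1^{-1}$ and $j^{-1}j_1$ belong to $J_p$, and therefore
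\[
p'g\in O'j_1g_0,\qquad q'g^{-1}=p''j^{-1}\in O''j_1^{-1}.
\]
If $(p',q')$ is alive in $\Delta'$, its density is thus at least $1/|O'|$ and also at least $1/|O''|$. One of these numbers is at least $2/|O|$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $\mathcal A$ be a polynomially ambiguous automaton with at most $N$ states and accepting set $F_0\cup F_1$. Suppose that the languages $K_0,K_1$ accepted with $F_0,F_1$ are disjoint. Then there is a string $z$ with the following property. For all strings $u,v$ there is an automaton with at most $N^{2t}$ states that, for every string $x$, has
\begin{enumerate}
\item at most one accepting path over $zxz$,
\item one such path if $uzxzv\in K_1$,
\item no such path if $uzxzv\in K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete the states that lie on no accepting path. If $p$ and $q$ are in the same strongly connected component, then
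\begin{equation}\label{eq:scc}
\text{each string labels at most one path from $p$ to $q$.}
\end{equation}
Otherwise there would be two different cycles at $p$ with the same label, and repeating them would give exponential ambiguity.

Let $R(w)$ be the set of pairs of states joined by a path over $w$. These relations form a finite monoid $\mathcal R$ under composition. Choose an idempotent $e=R(z)$ for which $G=e\mathcal Re$ is as small as possible. If $e'\in G$ is idempotent, then $e'\mathcal Re'=G$ by minimality, and so $e=e'e=e'$. A finite monoid with only one idempotent is a group. Thus $G$ is a group with identity $e$, and its elements are the relations $R(zxz)$.

Let $\Phi=\{q:(q,q)\in e\}$. Every pair $(p,p')\in e$ \emph{factors through} $\Phi$, meaning that $(p,q),(q,p')\in e$ for some $q\in\Phi$. To see this, write $e=e^{N+1}$ and take a repeated state.

Let $q\in\Phi$ and $g\in G$. Since $(q,q)\in e=geg^{-1}$, factoring the middle step gives $q'\in\Phi$ with $(q,q')\in g$ and $(q',q)\in g^{-1}$. By (\ref{eq:scc}), $q'$ is unique, and we denote it by $qg$. Uniqueness also shows that this is an action of $G$ on $\Phi$. Each orbit lies within one strongly connected component.

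For $q,q'$ in the same orbit we have
\begin{equation}\label{eq:track}
qg=q'\iff(q,q')\in g .
\end{equation}
The forward direction holds by definition. Conversely, if $(q,q')\in g$, then $(qg,q')\in g^{-1}g=e$. So there are paths over $zz$ from $qg$ to $q'$ with midpoint $qg$ and with midpoint $q'$. By (\ref{eq:scc}), these midpoints are equal.

Now fix $u$ and $v$. Let $A$ be the set of states in $\Phi$ reached from an initial state over $uz$. Let $A_b$ be the set of states in $\Phi$ from which $zv$ leads to $F_b$. For $g=R(zxz)$ we claim that
\[
uzxzv\in K_b\iff qg\in A_b\text{ for some }q\in A .
\]
If the right side holds, there is a path to $F_b$ over $uz\cdot zxz\cdot zv$, and this string has the same relation as $uzxzv$. Conversely, suppose that an accepting path ending in $F_b$ crosses $zxz$ from $p$ to $p'$. Since $g=eg$, factoring gives $q\in\Phi$ with $(p,q)\in e$ and $(q,p')\in g$. Then $q\in A$. Also $(qg,p')\in g^{-1}g=e$, so $qg\in A_b$.

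As $K_0$ and $K_1$ are disjoint, Lemma~\ref{lem:group} applies to $C_b=A\times A_b$. Consider a cell that contains an element satisfying a condition of $C_1$. It is defined by at most $t$ conditions $(q_i,q_i')$, each within one orbit. Take the product of one copy of $\mathcal A$ per condition, with initial state $(q_i)_i$ and accepting state $(q_i')_i$. By (\ref{eq:scc}) and (\ref{eq:track}), it has exactly one accepting path over $zxz$ if $R(zxz)$ is in the cell, and none otherwise. The disjoint union of these products has at most $N^{2t}$ states and the three required properties.
\end{proof}

We can now prove part 3 of Theorem~\ref{thm:main}. Let $H$ be functional and polynomially ambiguous, with at most $2^{n^{1/700}}$ states. Apply Lemma~\ref{lem:generic} to $\mathcal A_H$ to obtain $z$. The automata given by the lemma have at most $2^{O(n^{2/700})}$ states. Since $2/700<0.003$, (\ref{eq:size}) shows that they meet the size bound of Theorem~\ref{thm:corr} for large $n$.

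Fix any $M\ge Cd^2$. In the factorization of a string $w$, look for the first $M$-regular block $B$ such that the part of $w$ before $B$ contains $z$. Call $w$ \emph{good} if this block exists and the part of $w$ after it also contains $z$.

The fraction of good strings of length $\ell$ tends to $1$. Indeed, the accepting state of $\mathcal P_d$ is reachable from every state, so an infinite random sequence almost surely factors into blocks. These blocks are independent and identically distributed, and each is $M$-regular with positive probability. Also, $z$ almost surely occurs infinitely often. So almost surely all sufficiently long prefixes of the sequence are good.

Replacing $B$ by another $M$-regular block changes neither the rest of the factorization nor the position at which the search stops. Hence the good strings of length $\ell$ split into disjoint families
\[
\{\,uzx_1\,B\,x_2zv\ :\ B\text{ is $M$-regular}\,\}.
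\]
On each family, $f$ equals $X(B)\oplus c$ for a constant $c$.

For one family, let $W(B)$ be the number of accepting paths over $zx_1Bx_2z$ in the automaton that Lemma~\ref{lem:generic} gives for $u$ and $v$. The fixed prefix and suffix can be absorbed into non-negative initial and final weights, so Theorem~\ref{thm:corr} applies to $W$. Whenever $H$ is correct, we have $W(B)=X(B)\oplus c$. By (\ref{eq:agree}), $H$ is correct on at most a fraction $1/2+e^{-\gamma M/2}$ of the family.

The upper limit in part 3 is therefore at most $1/2+e^{-\gamma M/2}$. Since $M$ can be arbitrarily large, it is at most $1/2$. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}

Restricting inference to unambiguous hypotheses loses no functions, but it can lose all predictive power at every size up to $2^{n^{1/700}}$. This applies to the deterministic hypotheses of OSTIA and to the locally prefix-preserving hypotheses of \cite{MD}. It does not conflict with identification in the limit, or with running time polynomial in the sample. It shows that an algorithm with such hypotheses and such a running time needs samples of size $2^{n^{\Omega(1)}}$ for some total $n$-state targets. Allowing polynomial ambiguity does not give small hypotheses that are accurate on long inputs, and by Theorem~\ref{thm:corr} neither do non-negative weights, when values in $[0,1]$ are read as probabilities. Exponential ambiguity and signed weights both describe our function with $n$ states.

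No attempt was made to optimize the constants, and $C$ is very large. Part 3 of Theorem~\ref{thm:main} is a limit for each fixed hypothesis, and the convergence given by our proof can be slow. We do not know whether the exponent $1/700$ can be raised to $1$, or whether part 3 remains true for hypotheses that are not functional.

\end{document}
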